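# The Exact Value of Higher-Order Comparisons for Pluralistic Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A pluralistic system can serve a divided population by offering a menu of $k$ responses. Its *loss* is the largest share of users who prefer a single rival response to everything on the menu. With complete preference information, the optimal worst-case loss is $1/(k+1)$. We determine the optimum when each annotator ranks only $\ell$ responses, or answers only $\ell-1$ pairwise questions. For every $k$ and $\ell$, it is exactly a Gauss–Radau or Gauss–Lobatto quadrature of $s^k$, and it decreases to $1/\lfloor(\ell+1)^2/4\rfloor$ as the menu grows. Pairwise calibration can therefore guarantee $1/2$, three-way calibration $1/4$, and four-way calibration $1/6$. We also determine the cost in annotators. With $m$ responses and $N\ge m\ell^4\ln^2m$ annotators, the minimax loss for $m\ge\max\{4k,\ell\}$ is
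$$\Theta\left(\frac1k+\frac1{\ell^2}+\frac1{\ell\ln(N/m)}\right),$$
and we find its leading constant for large menus. The upper bounds are attained by sampling from one policy trained by self-play. With somewhat more annotators, the same rate holds for a single fixed menu.

## 1 Introduction

People disagree about how a language model should respond, and a policy optimized against one reward tends to serve only the majority. Halpern, Micha, Procaccia and Shapira [1] propose learning an ensemble of rewards that is *pairwise calibrated*: on each pair of responses, the ensemble splits as the population does. The ensemble can then be used to offer users several responses.

What does this guarantee to the users? The quality of a menu depends on each user's favorite among many responses, while calibration constrains only pairs. The authors of [1] identify this gap and point to rankings or best-of-$\ell$ judgments as a remedy. They leave open how large $\ell$ must be and what each increase achieves.

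We answer these questions for a standard measure of representation, which underlies stable lotteries in social choice [3] and universal alignment [2]. It asks that no response be preferred to the entire menu by many users. The known optimal policies for this measure are defined through comparisons among $k+1$ responses, so they demand more of each annotator as the menu grows.

**Our results.** Section 2 sets up the model. Section 3 gives the exact optimal loss for every menu size and comparison order (Theorem 1). It then bounds the number of annotators required, from both sides (Theorem 2), and derives the resulting scaling law (Theorem 3). Comparisons of order $\Theta(\sqrt k)$ are necessary and sufficient for loss $O(1/k)$, but at that order the number of annotators must be exponential in $\sqrt k$. With polynomially many responses and a large enough polynomial number of annotators, the order needed is $\Theta(k/\log k)$. Theorem 4 extends the scaling law to fixed menus. Section 4 presents the self-play algorithm, which also handles multiple contexts and general finite policy classes (Theorem 5).

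**Related work.** Three lines of research are closest.

*Menus from complete information.* Cheng et al. [3] introduced stable lotteries. Charikar et al. [4] and Cai and Zheng [2] obtain loss $1/(k+1)$ from independent samples of one policy. Cai and Zheng also analyze self-play, and show that repeated sampling from a Nash learning policy cannot guarantee a loss below $1/2$. The fixed-point step in Theorem 1 is the existence argument for $g$-stable lotteries [6, Theorem 4], which builds on the activation functions of [5]. Our contribution to that theorem is to identify the right activation function and prove it optimal among all rules.

*Fixed committees.* Jiang, Munagala and Wang [7] obtain fixed menus with loss $O(1/k)$ by iterated rounding, and Theorem 4 follows their outline. Haghtalab et al. [8] learn such menus using $\widetilde O(k)$ comparisons per user. We reduce this to $O(\sqrt k)$, with a larger approximation constant and more users, and show that the additional users are unavoidable.

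*Learning from small queries.* Halpern, Hossain and Tucker-Foltz [9] characterize the scoring rules computable from $\ell$-wise rankings. Chierichetti et al. [10] show that slates of size $\Theta(\sqrt n)$ determine top choices among $n$ items up to constant error. Hiding one special item, as we do, is a device from this literature. The low-degree approximation of AND [11] already implies loss $O(1/k)$ from unlimited data of order $O(\sqrt{k\log k})$. It does not give the exact value or the trade-off with $N$. A similar trade-off appears when estimating a population of binomial parameters [12]. The extremal property of quadrature rules that we use is classical [13].

## 2 Our Approach

**Notation.** Until Section 4 we fix a context and a set $\mathcal Y$ of $m$ responses. A *population* $\mathcal N$ is a probability distribution over strict rankings of $\mathcal Y$, and $\succ_i$ is the ranking of an annotator $i\sim\mathcal N$. A *policy* is a distribution over $\mathcal Y$. A *menu* is a set of at most $k$ responses. We write $y\succ_i S$ if $i$ strictly prefers $y$ to every member of $S$.

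**Definition 1 (Loss).** The loss of a distribution $M$ over menus is
$$\operatorname{loss}(M)=\max_{y\in\mathcal Y}\ \Pr_{i\sim\mathcal N,\ S\sim M}[y\succ_i S].$$
The loss of a policy is the loss of the menu formed by $k$ independent draws from it.

**Higher-order calibration.** Fix $\ell\ge2$. The *$\ell$-wise profile* of a population records, for each set of at most $\ell$ responses, the distribution of the ranking restricted to that set. A weighted ensemble of tie-free rewards is itself a population. We call it *$\ell$-wise calibrated* if it has the same $\ell$-wise profile as $\mathcal N$. For $\ell=2$, this is the perfect pairwise calibration of [1] under a base policy with full support.

**Feedback.** A learner meets $N$ independent annotators in sequence and may adapt to all earlier answers. Each annotator either ranks at most $\ell$ responses or answers at most $\ell-1$ adaptively chosen pairwise questions. Our lower bounds allow both formats, and our algorithms work with either one alone. The learner then outputs a distribution over menus. We write $L^\star=L^\star(k,\ell,N,m)$ for the infimum, over learners, of the worst-case expected loss.

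**Quantiles.** To break ties between repeated samples, attach an independent uniform *tag* $u\in[0,1]$ to each sampled response. Among copies of the same response, the larger tag wins. The quantile of a tagged response $z=(y,u)$ under a policy $\pi$ is
$$F_{i,\pi}(z)=\pi(\{y':y\succ_i y'\})+u\,\pi(y).$$
This is the probability that $z$ beats a tagged draw from $\pi$. Three properties follow directly.

- **(F1)** For each $i$, if $z$ is a tagged draw from $\pi$, then $F_{i,\pi}(z)$ is uniform on $[0,1]$.
- **(F2)** $F_{i,\pi}(z)$ is linear in $\pi$.
- **(F3)** For every $u$, the probability that $i$ strictly prefers $y$ to $k$ independent draws from $\pi$ is at most $F_{i,\pi}(y,u)^k$.

The loss is thus controlled by the $k$th moment of a rival's quantile. Comparisons of order $\ell$ reveal its first $\ell-1$ moments.

**Quadrature.** For each $d\ge1$, there is a finitely supported probability measure $\mu_d$ on $[0,1]$ that agrees with the uniform distribution on all polynomials of degree at most $d-1$ and has the following form [14, 25.4.31–32].

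- If $d=2r-1$, it is the *Gauss–Radau* rule. Its nodes are $1$ and $r-1$ interior points, and its mass at $1$ is $1/r^2$.
- If $d=2r$, it is the *Gauss–Lobatto* rule. Its nodes are $0$, $1$ and $r-1$ interior points, and its mass at $1$ is $1/(r(r+1))$.

Define
$$Q(k,d)=\int s^k\,d\mu_d(s),\qquad w_d=\mu_d(\{1\})=\frac1{\lfloor(d+1)^2/4\rfloor}.$$

## 3 Theoretical Guarantees

We consider three questions. (i) *What loss can be guaranteed from exact $\ell$-wise data?* (ii) *How many annotators does this take?* (iii) *Must the menu be randomized?*

### 3.1 The Exact Value of $\ell$-wise Data

**Theorem 1.** *Let $k\ge1$ and $\ell\ge2$.*

*(a) From the $\ell$-wise profile of any population, one can determine a policy with loss at most $Q(k,\ell)$.*

*(b) Every rule that maps $\ell$-wise profiles to distributions over menus has loss at least $(1-k/m)\,Q(k,\ell)$ on some population.*

*The optimal guarantee over all $m$ is therefore exactly $Q(k,\ell)$. It equals $1/(k+1)$ if and only if $\ell\ge k+1$, it tends to $w_\ell$ as $k\to\infty$, and*
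$$\max\Big\{\frac1{k+1},\,w_\ell\Big\}\le Q(k,\ell)\le\frac1{k+1}+w_\ell.$$

The first three cases are
$$Q(k,2)=\frac12,\qquad Q(k,3)=\frac14+\frac34\cdot3^{-k},\qquad Q(k,4)=\frac16+\frac23\cdot2^{-k}.$$

The proof (Appendix A.2) uses the quadrature rule in both directions. Interpolating $s^k$ at its nodes gives a polynomial of degree at most $\ell-1$ that lies above $s^k$. The policy in (a) is an equilibrium of the game that pays this polynomial of a response's quantile. For (b), we hide a response whose quantile has distribution $\mu_\ell$ among responses with uniform quantiles.

The theorem also says exactly what calibration certifies. Applying (a) to any $\ell$-wise calibrated ensemble gives loss at most $Q(k,\ell)$ on the true population. By (b), no procedure that is handed an arbitrary calibrated ensemble can promise less for all $m$.

### 3.2 Finitely Many Annotators

Higher moments are more expensive to estimate. The cost of the $j$th is governed by
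$$\Lambda_j=\prod_{c=1}^{j}\frac{\ell+c}{\ell-c}\quad(0\le j<\ell),\qquad\Lambda_\ell=\infty.$$

**Theorem 2.** *Let $m\ge\max\{\ell,3\}$ and $N\ge m\ln m$. For every $1\le d\le\ell$,*
$$Q(k,d)\left(1-\frac km-2\sqrt{\frac{\ell^3N}{m\Lambda_d}}\right)\ \le\ L^\star\ \le\ Q(k,d)\left(1+6\ell\sqrt{\frac{\Lambda_{d-1}\,m\ln m}{N}}\right).$$

So when $m$ is much larger than $k$, the optimal loss descends through the values $Q(k,d)$ as data accumulate. Up to factors polynomial in $\ell$, $\ln m$ and the inverse relative accuracy, moving from $Q(k,d)$ to $Q(k,d+1)$ takes $m\Lambda_d$ annotators. The two thresholds match because both come from the norms of the same orthogonal polynomials (Appendices A.1 and A.4).

To state the resulting law, let
$$\varphi(\rho)=(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho),$$
which increases from $0$ to $\ln4$ on $[0,1]$. Put $a=\ln(N/m)$. Define the *effective order* $D\in(0,\ell]$ by
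$$\varphi(D/\ell)=\min\{a/\ell,\ \ln4\}.$$

**Theorem 3.** *Let $m\ge\max\{4k,\ell\}$ and $N\ge m\ell^4\ln^2m$. Then, with absolute constants,*
$$L^\star=\Theta\left(\frac1k+\frac1{\ell^2}+\frac1{\ell\ln(N/m)}\right).$$
*Along any sequence with $\ell\to\infty$, $k/m\to0$, $k/D^2\to\infty$ and $a/\ln(\ell\ln m)\to\infty$,*
$$L^\star=\frac{4+o(1)}{D^2}.$$
*If also $a=o(\ell)$, this equals $(4+o(1))/(\ell\ln(N/m))$.*

The proof is in Appendix A.5. In the last regime, doubling the questions put to each annotator is worth as much as squaring $N/m$.

### 3.3 Fixed Menus

Some deployments must commit to one menu, and the rival can then be chosen with knowledge of it. The lower bound of Theorem 3 still applies, and it remains tight.

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. If $m\ge4$ and $\ln(N/m)\ge c_0(\ln^2\ell+\ln\ln m)$, then a learner can output a single menu $S$ such that, for every population,*
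$$\mathbb E\Big[\max_y\Pr_{i\sim\mathcal N}[y\succ_iS]\Big]=O\left(\frac1k+\frac1{\ell^2}+\frac1{\ell\ln(N/m)}\right).$$

In particular, a committee with expected loss $O(1/k)$ can be learned from $O(\sqrt k)$ comparisons per annotator and $m\,e^{O(\sqrt k)}(\ln m)^{O(1)}$ annotators. By Theorem 2, neither $\sqrt k$ can be improved.

Iterated rounding builds a committee in stages, each serving the users left uncovered so far. Here those users cannot be identified, since no annotator sees the whole committee. The proof (Appendix A.6) replaces the indicator of being uncovered by a nonnegative weight that can be estimated without bias from a few comparisons.

## 4 Implementation via Quadrature Self-Play

We now allow contexts $x\sim D_{\mathcal X}$, on which rankings and policies may depend. Let $\Pi$ be a finite class of at least two policies. Assume a base policy $\pi_0$ satisfies $\pi(y\mid x)\le C\pi_0(y\mid x)$ for all $\pi\in\Pi$, $x$ and $y$.

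Choose $1\le d\le\ell$. Lemmas 1 and 2 in Appendix A.1 give a polynomial $g(s)\ge s^k$ with integral $Q(k,d)$, and explicit scores $h(0),\dots,h(\ell-1)$ satisfying
$$\mathbb E\,h(\operatorname{Bin}(\ell-1,s))=g(s).$$
The algorithm runs exponential weights with importance weighting, as in [15], on these scores. Let $p_1$ be uniform on $\Pi$. In round $t=1,\dots,N$:

1. Form the mixture $\pi_t=\sum_{\pi\in\Pi}p_t(\pi)\,\pi$. Draw a context $x$ and a fresh annotator.
2. Draw a tagged *probe* $y\sim\pi_0(\cdot\mid x)$ and $\ell-1$ independent tagged *references* from $\pi_t(\cdot\mid x)$.
3. Observe the number $R$ of references that the probe beats.
4. Set $\widehat U_t(\pi)=\dfrac{\pi(y\mid x)}{\pi_0(y\mid x)}\,h(R)$ and $p_{t+1}(\pi)\propto p_t(\pi)\,e^{\eta\widehat U_t(\pi)}$.

The output is the single policy $\bar\pi=\frac1N\sum_t\pi_t$.

**Theorem 5.** *If $N\ge C\ln|\Pi|$, then for a suitable step size $\eta$,*
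$$\mathbb E\Big[\max_{\pi\in\Pi}\Pr\big[y\succ_i\{y_1,\dots,y_k\}\big]\Big]\le Q(k,d)\left(1+6\ell\sqrt{\frac{C\Lambda_{d-1}\ln|\Pi|}{N}}\right).$$
*The probability is over $x$, $i$, $y\sim\pi(\cdot\mid x)$ and independent $y_1,\dots,y_k\sim\bar\pi(\cdot\mid x)$.*

The proof is in Appendix A.3. The bound has no direct dependence on the number of contexts or responses. For one context, take $\Pi$ to be the point masses and $\pi_0$ uniform. Then $C=|\Pi|=m$, and each round takes time polynomial in $m$ and $\ell$.

The scores need not be monotone in rank. For $\ell=d=3$ and $k\to\infty$, the polynomial tends to $(3s-1)^2/4$. A probe then earns $1$ for finishing first, $-1/2$ for finishing second and $1/4$ for finishing last. Among responses with the same average rank, these scores favor those that divide the population.

## 5 Discussion

Three points about scope deserve mention.

First, the lower bounds concern unrestricted populations. Strong structure, such as linear rewards in low dimension, may allow fewer comparisons. The upper bounds need no such assumption.

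Second, the loss concerns each user's best option on the menu. It does not ensure that every option is acceptable, so outlier control as in [1] remains a separate concern. The algorithm also collects feedback on its own samples, and we have not evaluated it empirically.

Finally, Theorem 4 is tight only up to constants, and it needs a stronger assumption on $N$ than Theorem 3. We do not determine the exact value for fixed menus.

## A Deferred Proofs

Throughout, $\int f$ means $\int_0^1f(s)\,ds$.

### A.1 Polynomial Lemmas

**Lemma 1.** *For all $k,d\ge1$, there is a polynomial $g$ of degree at most $d-1$ with $g(s)\ge s^k$ on $[0,1]$ and $\int g=Q(k,d)$. Moreover,*
$$\max\{1/(k+1),w_d\}\le Q(k,d)\le1/(k+1)+w_d.$$

*Proof.* List the nodes of $\mu_d$ as $s_1,\dots,s_d$, with interior nodes listed twice and endpoint nodes once. Let $g$ be the Hermite interpolant of $f(s)=s^k$ at this list. For each $s\in[0,1]$, the remainder formula gives $\xi\in[0,1]$ such that
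$$s^k-g(s)=\frac{f^{(d)}(\xi)}{d!}\prod_{c=1}^d(s-s_c).$$
The derivative is nonnegative. The product is a square times $s-1$ or $s(s-1)$, so it is nonpositive. Hence $g\ge s^k$.

Since $g=s^k$ at the nodes, $\int g=\int g\,d\mu_d=Q(k,d)$. This gives $Q(k,d)\ge1/(k+1)$, with equality exactly when $g=s^k$, that is, when $k\le d-1$. The atom at $1$ gives $Q(k,d)\ge w_d$, and $Q(k,d)\to w_d$ as $k\to\infty$.

The upper bound is immediate for $d=1$. For $d\ge2$, let $f_j$ interpolate $s^j$ at the same list with the node $1$ removed. It has degree at most $d-2$. The product in the remainder formula is now nonnegative, so $f_j\le s^j$. Therefore
$$Q(j,d)-Q(j+1,d)=\int(1-s)f_j\,d\mu_d=\int(1-s)f_j\le\frac1{j+1}-\frac1{j+2}.$$
Summing over $j\ge k$ gives $Q(k,d)-w_d\le1/(k+1)$. ∎

**Lemma 2.** *Let $1\le d\le\ell$.*

*(a) Let $g$ be a polynomial of degree at most $d-1$ that is nonnegative on $[0,1]$. There is a function $h$ on $\{0,\dots,\ell-1\}$ with $\mathbb E\,h(\operatorname{Bin}(\ell-1,s))=g(s)$ for all $s\in[0,1]$, and*
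$$\max|h|\le\ell\sqrt{2\Lambda_{d-1}}\int g.$$

*(b) Let $q$ be the distribution of $\operatorname{Bin}(\ell-1,s)$ when $s\sim\mu_d$. Then $(\ell q(r)-1)^2\le2\ell^2/\Lambda_d$ for every $r\in\{0,\dots,\ell-1\}$.*

*Proof.* Put $n=\ell-1$. For $0\le j\le n$, the shifted Legendre polynomials and the reflected Hahn polynomials are
$$P_j(s)=\sum_{c=0}^j(-1)^c\binom jc\binom{j+c}c(1-s)^c,\qquad H_j(r)=\sum_{c=0}^j(-1)^c\binom jc\binom{j+c}c\frac{\binom{n-r}c}{\binom nc}.$$
We use the standard bound $|P_j|\le1$ on $[0,1]$ and the orthogonality relations [16, §§9.5 and 9.8, with $\alpha=\beta=0$]
$$\int P_jP_{j'}=\frac{\mathbf 1[j=j']}{2j+1},\qquad\frac1\ell\sum_{r=0}^nH_j(r)H_{j'}(r)=\frac{\Lambda_j\,\mathbf 1[j=j']}{2j+1}.$$
If $R\sim\operatorname{Bin}(n,s)$, then $\mathbb E\binom{n-R}c=\binom nc(1-s)^c$. Hence $\mathbb E\,H_j(R)=P_j(s)$.

(a) Write $g=\sum_{j<d}(2j+1)\gamma_jP_j$, where $\gamma_j=\int gP_j$. Since $g\ge0$, we have $|\gamma_j|\le\int g$. The function $h=\sum_{j<d}(2j+1)\gamma_jH_j$ has the required expectation, and
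$$\sum_rh(r)^2=\ell\sum_{j<d}(2j+1)\gamma_j^2\Lambda_j\le\ell\Big(\int g\Big)^2\sum_{j<d}(2j+1)\Lambda_j.$$
With $\Lambda_{-1}=1$, we have $(2j+1)\Lambda_j=(\ell+j+1)\Lambda_j-(\ell+j)\Lambda_{j-1}$. The last sum therefore telescopes to $(\ell+d)\Lambda_{d-1}-\ell\le2\ell\Lambda_{d-1}$.

(b) We have $\sum_rq(r)H_j(r)=\int P_j\,d\mu_d$. This is $1$ for $j=0$, vanishes for $1\le j<d$, and always has absolute value at most $1$. Parseval's identity gives
$$\sum_r(\ell q(r)-1)^2\le\ell\sum_{j=d}^{\ell-1}\frac{2j+1}{\Lambda_j}=\ell\sum_{j=d}^{\ell-1}\Big(\frac{\ell+j}{\Lambda_j}-\frac{\ell+j+1}{\Lambda_{j+1}}\Big)=\frac{\ell(\ell+d)}{\Lambda_d}\le\frac{2\ell^2}{\Lambda_d}.\qquad∎$$

We also need two estimates. The derivative $\varphi'(\rho)=\ln\frac{1+\rho}{1-\rho}$ is increasing, and $\ln\Lambda_j=\sum_{c=0}^j\varphi'(c/\ell)$. Comparing sums with integrals gives
$$\ln\Lambda_{d-1}\le\ell\,\varphi(d/\ell)\le\ln\Lambda_d.\tag{1}$$
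The series $\varphi(\rho)=\sum_{c\ge1}\rho^{2c}/(c(2c-1))$ gives
$$\rho^2\le\varphi(\rho)\le\rho^2\ln4.\tag{2}$$

### A.2 Proof of the Exact Value (Theorem 1)

The properties of $Q$ were established in the proof of Lemma 1.

(a) Take $g$ from Lemma 1 with $d=\ell$, and define
$$U_\pi(y)=\mathbb E_{i,u}\,g(F_{i,\pi}(y,u)).$$
For $j\le\ell-1$, the moment $\mathbb E\,F_{i,\pi}(y,u)^j$ is the probability that a tagged copy of $y$ beats $j$ tagged draws from $\pi$. Each such comparison involves at most $\ell$ responses. So the $\ell$-wise profile determines $U_\pi(y)$ for all $\pi$ and $y$.

The function $U_\pi(y)$ is continuous in $\pi$. Consider the correspondence that sends $\pi$ to the set of policies supported on $\arg\max_yU_\pi(y)$. It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\pi$. Our rule outputs such a fixed point. By (F1),
$$\max_yU_\pi(y)=\sum_y\pi(y)U_\pi(y)=\int g=Q(k,\ell).$$
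By (F3) and $g\ge s^k$, the loss of $\pi$ is at most $\max_yU_\pi(y)$.

(b) For $y\in\mathcal Y$ and $d\ge1$, define a population $\mathcal N_{y,d}$ as follows. An annotator draws independent scores for all responses and ranks by score. The score of $y$ has distribution $\mu_d$, and every other score is uniform on $[0,1]$. Ties have probability zero.

Consider a set consisting of $y$ and $n$ other responses. A given ranking of this set, with $r$ responses below $y$, has probability
$$\int\frac{s^r(1-s)^{n-r}}{r!\,(n-r)!}\,d\mu_d(s).\tag{3}$$
If $n\le d-1$, we may replace $\mu_d$ by the uniform distribution, and (3) equals $1/(n+1)!$. Sets without $y$ are also ranked uniformly. Hence all the populations $\mathcal N_{y,\ell}$ have the same $\ell$-wise profile.

A rule must return the same distribution $M$ on all of them. Some $y$ satisfies $\Pr_{S\sim M}[y\in S]\le k/m$. For every menu $S$ not containing $y$,
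$$\Pr_{i\sim\mathcal N_{y,d}}[y\succ_iS]=\int s^{|S|}\,d\mu_d\ge Q(k,d).\tag{4}$$
Taking $d=\ell$ completes the proof. ∎

### A.3 Proof of the Self-Play Guarantee (Theorem 5)

We prove a weighted version, which is also needed for Theorem 4. Let $\omega(x,i)\ge0$ be a fixed weight function. Suppose each round supplies an estimate $\widehat\omega$ that, given $(x,i)$ and the past, has mean $\omega(x,i)$ and is independent of the probe and references. In step 4, replace $h(R)$ by $\widehat\omega\,h(R)$.

**Lemma 3.** *Suppose $g\ge s^k$ on $[0,1]$, $|\widehat\omega\,h(R)|\le B$ always, and $N\ge C\ln|\Pi|$. With $\eta=B^{-1}\sqrt{\ln|\Pi|/(CN)}$,*
$$\mathbb E\Big[\max_{\pi\in\Pi}\mathbb E_{x,i,\,z\sim\pi}\big[\omega\,F_{i,\bar\pi}(z)^k\big]\Big]\le\mathbb E[\omega]\int g+4B\sqrt{\frac{C\ln|\Pi|}N}.$$

*Proof.* Let $U_t(\pi)=\mathbb E_{x,i,\,z\sim\pi}[\omega\,g(F_{i,\pi_t}(z))]$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Given the context, annotator and tagged probe $z$, the count $R$ has distribution $\operatorname{Bin}(\ell-1,F_{i,\pi_t}(z))$. Consequently,
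$$\mathbb E_t\widehat U_t(\pi)=U_t(\pi),\qquad\mathbb E_t\widehat U_t(\pi)^2\le CB^2,\qquad|\eta\widehat U_t(\pi)|\le\eta CB\le1.$$
By (F1), $\sum_\pi p_t(\pi)U_t(\pi)=\mathbb E[\omega]\int g$ in every round. Set
$$\Delta=\frac{\ln|\Pi|}\eta+\eta NCB^2=2B\sqrt{NC\ln|\Pi|}.$$

The update rule and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give
$$\eta\max_\pi\sum_t\widehat U_t(\pi)-\ln|\Pi|\le\sum_t\ln\sum_\pi p_t(\pi)e^{\eta\widehat U_t(\pi)}\le\sum_t\sum_\pi p_t(\pi)\big(\eta\widehat U_t(\pi)+\eta^2\widehat U_t(\pi)^2\big).$$
Taking expectations,
$$\mathbb E\max_\pi\sum_t\widehat U_t(\pi)\le N\,\mathbb E[\omega]\int g+\Delta.$$

The same inequality gives $\mathbb E_te^{-\eta\widehat U_t(\pi)}\le e^{-\eta U_t(\pi)+\eta^2CB^2}$. Iterating over the rounds,
$$\mathbb E\exp\Big(\eta\sum_t\big(U_t(\pi)-\widehat U_t(\pi)\big)\Big)\le e^{\eta^2NCB^2}.$$
Summing over $\pi$ and applying Jensen's inequality shows that $\mathbb E\max_\pi\sum_t(U_t(\pi)-\widehat U_t(\pi))\le\Delta$. Hence
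$$\mathbb E\max_\pi\frac1N\sum_tU_t(\pi)\le\mathbb E[\omega]\int g+\frac{2\Delta}N.$$

Finally, (F2) and the convexity of $s^k$ give
$$F_{i,\bar\pi}(z)^k\le\frac1N\sum_tF_{i,\pi_t}(z)^k\le\frac1N\sum_tg(F_{i,\pi_t}(z)).$$
Multiplying by $\omega\ge0$ and taking expectations proves the lemma. ∎

For Theorem 5, take $\omega=\widehat\omega=1$, with $g$ from Lemma 1 and $h$ from Lemma 2(a). We may use $B=\ell\sqrt{2\Lambda_{d-1}}\,Q(k,d)$. The claim follows from (F3) and $4\sqrt2<6$. ∎

### A.4 Proof of the Finite-Sample Bounds (Theorem 2)

The upper bound is Theorem 5 with $\Pi$ the point masses and $C=m$.

For the lower bound, we may assume that the left side is positive. Since $N\ge m$, this forces $\Lambda_d>4\ell^3\ge8\ell^2$. Thus $\delta=\sqrt{2\ell^2/\Lambda_d}$ is at most $1/2$.

Fix a learner, and let $S$ be a menu drawn from its output. Let $\mathbb P_y$ be the distribution of the whole interaction, including the learner's randomness and $S$, under $\mathcal N_{y,d}$. Let $\mathbb P_0$ be its distribution when all scores are uniform.

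**One annotator.** Condition on the past and on the learner's randomness. The annotator's answers form a set of directed comparisons. In both feedback formats, the comparison graph has at most $2\ell$ vertices, and each connected component has at most $\ell$. Even with adaptive questions, the probability of a possible transcript is the probability that the ranking agrees with all its comparisons. Scores are independent, so this probability factors over components.

Let $Z$ be the likelihood ratio of the transcript under $\mathbb P_y$ to that under $\mathbb P_0$. If $y$ does not appear, then $Z=1$. Otherwise only the component of $y$ contributes. Extend that component to a set of exactly $\ell$ responses. By (3), a ranking of this set with $r$ responses below $y$ has likelihood ratio $\ell q(r)$, with $q$ as in Lemma 2(b). Since $Z$ is an average of such ratios, $|Z-1|\le\delta$.

We have $\mathbb E_0Z=1$, and $v-\ln(1+v)\le v^2$ for $|v|\le1/2$. The conditional Kullback–Leibler divergence is therefore
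$$\mathbb E_0[-\ln Z]\le\mathbb E_0(Z-1)^2\le\delta^2\,\mathbb P_0[y\text{ appears}].$$

**All annotators.** Let $N_y$ be the number of annotators who are shown $y$, so that $\sum_yN_y\le2\ell N$. The chain rule gives $\operatorname{KL}(\mathbb P_0\|\mathbb P_y)\le\delta^2\,\mathbb E_0N_y$. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_y\mathbb P_y[y\in S]\le\frac km+\sqrt{\frac{\delta^2\ell N}m}\le\frac km+2\sqrt{\frac{\ell^3N}{m\Lambda_d}}.$$
Choose $y$ for which $\mathbb P_y[y\in S]$ is at most this average. By (4), the expected loss on $\mathcal N_{y,d}$ is at least $Q(k,d)\,\mathbb P_y[y\notin S]$. ∎

### A.5 Proof of the Scaling Law (Theorem 3)

By (2),
$$\min\{\ell^2,\ \ell a/\ln4\}\le D^2\le\min\{\ell^2,\ \ell a\}.\tag{5}$$
The hypothesis gives $e^a\ge\ell^4\ln^2m\ge16$, so $D\ge2$. Since $\varphi$ is convex and $\varphi(0)=0$, the ratio $\varphi(\rho)/\rho$ is nondecreasing.

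**Upper bound.** For $0<\varepsilon\le1/2$, take $d=\lfloor(1-\varepsilon)D\rfloor\ge1$. By (1), $\ln\Lambda_{d-1}\le(1-\varepsilon)a$. Theorem 2 and Lemma 1 give
$$L^\star\le\Big(\frac1{k+1}+\frac4{d(d+2)}\Big)\Big(1+6\ell\sqrt{\ln m}\;e^{-\varepsilon a/2}\Big).\tag{6}$$

**Lower bound.** For $\varepsilon>0$, take $d=\min\{\ell,\lceil(1+\varepsilon)D\rceil\}$. If $d=\ell$, then $\Lambda_d=\infty$. Otherwise $D<\ell$, so $\ell\varphi(D/\ell)=a$, and (1) gives $\ln\Lambda_d\ge(1+\varepsilon)a$. In both cases,
$$L^\star\ge\max\Big\{\frac1{k+1},\ \frac4{((1+\varepsilon)D+2)^2}\Big\}\Big(1-\frac km-2\ell^{3/2}e^{-\varepsilon a/2}\Big).\tag{7}$$

With $\varepsilon=1/2$, the last factor in (6) is at most $7$. With $\varepsilon=2$, the last factor in (7) is at least $1/4$. Thus $L^\star=\Theta(1/k+1/D^2)$, and (5) gives the first claim.

Under the asymptotic hypotheses, $D\to\infty$, and the last factors in (6) and (7) tend to $1$ for each fixed $\varepsilon$. Letting $\varepsilon\to0$ shows that $D^2L^\star\to4$. If $a=o(\ell)$, then $D^2\sim\ell a$, because $\varphi(\rho)\sim\rho^2$ as $\rho\to0$. ∎

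### A.6 Proof of the Fixed-Menu Bound (Theorem 4)

Let $J$ be the largest integer satisfying
$$43\cdot4^J\le k,\qquad2^{J+5}\le\ell,\qquad2^{14}\,4^J\le\ell a.$$
By maximality, $4^{-J}=O(1/k+1/\ell^2+1/(\ell a))$. We show that the expected loss is at most $10\cdot4^{-J}$. This is trivial if $J\le0$, so assume $J\ge1$. Put $\lambda=\lfloor\ell/2^{J+1}\rfloor\ge16$.

The learner runs stages $j=J,J-1,\dots,1$. Within stage $j$, write $b=2^j$. The stage learns a policy $\pi^{(j)}$, as described in step 3, and then draws a list $S_j$ of $32b^2$ independent tagged responses from it. The output $S$ is the set of all responses in these lists. Its size is at most $\sum_j32\cdot4^j\le k$.

**1. A weight for uncovered users.** With $T_n$ the Chebyshev polynomial of degree $n$, define
$$G_j(s)=\left(\frac{1-T_{8b}(2s-1)}{128\,b^2(1-s)}\right)^2.$$
Since $T_n(1)=1$ and $T_n'(1)=n^2$, this is a polynomial of degree $16b-2$ with $G_j(1)=1$. On $[-1,1]$ we have $0\le1-T_n(v)\le\min\{2,n^2(1-v)\}$. Hence
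$$0\le G_j(s)\le\min\{1,\ (64b^2(1-s))^{-2}\}.$$
The right side is nondecreasing and has integral at most $1/(32b^2)$.

For a tagged response $z$, let $f_{i,j}(z)$ be the fraction of $S_j$ that $z$ beats for annotator $i$. Define
$$W_j(i)=2b^2\,\mathbb E_{z\sim\pi^{(j)}}\,G_j(f_{i,j}(z)).$$
Fix $i$ and $\pi^{(j)}$, and put $n=32b^2$. By exchangeability, $f_{i,j}(z)$ is uniform on $\{0,1/n,\dots,1\}$ when both $S_j$ and $z$ are random. Comparing the resulting sum with the integral above,
$$\mathbb E_{S_j}W_j(i)\le2b^2\cdot\frac{1+n/(32b^2)}{n+1}\le\frac18.\tag{8}$$

**2. Decomposing the loss.** Let $v_j(i,y)=\pi^{(j)}(\{y':y\succ_iy'\})$. We claim that if $y\succ_iS$, then
$$1\le2\,v_j(i,y)^{b^2}+W_j(i).\tag{9}$$
If $v_j(i,y)\ge1-1/(2b^2)$, the first term is at least $1$ by Bernoulli's inequality. Otherwise, with probability more than $1/(2b^2)$, a draw from $\pi^{(j)}$ equals $y$ or is preferred to $y$. Such a draw beats all of $S_j$, so $W_j(i)\ge1$. This proves (9).

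For $0\le j\le J$, set $\omega_j=\prod_{j'>j}W_{j'}$, so that $\omega_J=1$. Multiplying (9) by $\omega_j$ and telescoping gives
$$\mathbf 1[y\succ_iS]\le\omega_0(i)+2\sum_{j=1}^J\omega_j(i)\,v_j(i,y)^{4^j}.\tag{10}$$
Applying (8) stage by stage gives $\mathbb E\,\omega_j\le8^{j-J}$.

**3. Learning each policy.** At stage $j$, the function $\omega_j$ is already fixed. Run the weighted algorithm of Lemma 3 on $\lfloor N/J\rfloor$ fresh annotators, with weight $\omega_j$, point-mass policies and uniform $\pi_0$. Use exponent $b^2$ in place of $k$, slate size $\lambda b$ in place of $\ell$, and $d=2b$. Let $\pi^{(j)}$ be the output. By Lemma 1, $\int g=Q(b^2,2b)\le2/b^2\le1/2$.

It remains to supply $\widehat\omega$. For each $j'>j$, draw a fresh tagged probe from $\pi^{(j')}$. Compare it with $\lambda2^{j'}-1$ elements of $S_{j'}$, drawn uniformly with replacement and keeping their tags. Lemma 2(a) applies to $G_{j'}$ with slate size $\lambda2^{j'}$ and $d=16\cdot2^{j'}$. It converts the number of wins into a score that, multiplied by $2\cdot4^{j'}$, is an unbiased estimate of $W_{j'}(i)$. These estimates are independent given $i$, so their product is unbiased for $\omega_j(i)$.

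Each annotator sees at most $\sum_{j'\le J}\lambda2^{j'}\le\ell$ responses and makes at most $\ell-1$ comparisons.

**4. Bounding the error.** By (1) and (2), at slate size $\ell'$ the bound in Lemma 2(a) is at most $\sqrt2\,\ell'\,2^{d^2/\ell'}\int g$. So for each $j'\ge j$, the factor of $\widehat\omega\,h(R)$ that belongs to stage $j'$ has absolute value at most $\ell\cdot2^{256\cdot2^{j'}/\lambda}$. Since $\lambda\ge\ell/2^{J+2}$,
$$|\widehat\omega\,h(R)|\le\ell^J\,2^{2^{11}4^J/\ell}\le\ell^Je^{a/8}.$$
The additive error in Lemma 3 is therefore at most
$$\theta=4\,\ell^Je^{-3a/8}\sqrt{2J\ln m}.$$
Because $J\le\log_2\ell$, a large enough absolute constant $c_0$ ensures both $\lfloor N/J\rfloor\ge m\ln m$ and $2J\theta\le4^{-J}$.

Finally, $v_j(i,y)\le F_{i,\pi^{(j)}}(y,u)$ for every $u$. Apply Lemma 3 to each term of (10), conditionally on the earlier stages. This gives
$$\mathbb E\Big[\max_y\Pr_i[y\succ_iS]\Big]\le8^{-J}+2\sum_{j=1}^J\big(8^{j-J}\cdot2\cdot4^{-j}+\theta\big)\le10\cdot4^{-J}.\qquad∎$$
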